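\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{mathtools}
\usepackage{dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A Short Proof of Losslessness in Chance-Constrained Covariance Steering for Markov Jump Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Shrivastava and Oguri that the convex relaxation of the covariance subproblem for discrete-time Markov Jump Linear Systems (MJLS) is lossless, with or without chance constraints. If the relaxation is not tight, a dimension count shows that some joint state--control covariance has a rank-one component in which the control only reverses the sign of the next state. Switching off the control in that component preserves every state covariance and lowers the cost. The proof uses neither duality nor an induction over the horizon. It also removes Slater's condition from the theorem and applies under arbitrary constraints on the state covariances.
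\end{abstract}

\section{Introduction}
Covariance steering seeks a feedback policy of least cost that brings the first two moments of a stochastic system to prescribed targets. In discrete time, it can be posed as a semidefinite program by relaxing a matrix equality $Y=LS^{-1}L^\top$ to an inequality \cite{balci_exact,liu,balci_mixed}. A feedback gain realizes the solution only if this inequality is tight, in which case the relaxation is called lossless. Shrivastava and Oguri \cite[Theorems 1 and 2]{source} proved losslessness for Markov jump linear systems (MJLS), first without and then with chance constraints.

Two arguments are commonly used for such results. The first is dual. It obtains multipliers from strong duality and combines stationarity with complementary slackness \cite{liu,rapakoulias}. This is the route taken in \cite{source}, under Slater's condition. Balci and Bakolas \cite[Theorem 3]{balci_exact} localize it by freezing the state covariances and dualizing the problem for a single time step.

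The second argument is primal, and is the simplest earlier one known to us. Balci and Bakolas \cite[Proposition 1]{balci_mixed} delete the excess $Y-LS^{-1}L^\top$ at one time step of a single-mode problem. This changes the later state covariances, so one must rebuild the rest of the trajectory, show that the new covariances are smaller, and check the later constraints again. Kumagai and Oguri \cite{kumagai} use a related comparison and a backward induction to treat history-dependent policies under chance constraints. This route allows singular state matrices, but it requires the state cost and the state constraints to be monotone in the covariance.

For other programs, Pilipovsky \cite{pilipovsky} gives a descent argument for a regularized free-final-time problem, and Wang, Ganguly, and Tsiotras \cite[Theorem 1]{wang} show that an optimal affine policy exists for MJLS with additive noise, invertible state matrices, and no chance constraints. Our comparison of proofs concerns the two arguments described above.

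In this work, we prove both theorems of \cite{source} by exchanging one rank-one term of one matrix for another. The benefits are threefold: (1) there are no multipliers, so Slater's condition is unnecessary, (2) no state covariance changes, so there is no trajectory to rebuild or compare, and (3) the mode transitions, the state cost, and the state constraints need no analysis. The idea of freezing the state covariances is from \cite{balci_exact}. The reading of losslessness as a rank condition appears, for example, in \cite{qi}, and bounding the rank of a semidefinite solution by a dimension count is familiar from \cite{barvinok,pataki}. Our contribution is the sign-reversing exchange \eqref{exchange}. No result of the cited works is used in the proofs.

\subsubsection*{Notation}
We write $\mathbb{Z}_{a:b}=\{a,\ldots,b\}$ and use $\mathds{1}$ for indicators. The symbol $\preceq$ is the semidefinite order, $Z^{1/2}$ is the positive semidefinite square root of $Z\succeq0$, and $\lambda_{\max}$ is the largest eigenvalue. The Euclidean and $l_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. The column vector obtained by stacking $x$ on $u$ is $(x,u)$.

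\section{Problem Statement}
We recall the setting of \cite{source}. The state $x_k\in\mathbb{R}^{n_x}$ and the control $u_k\in\mathbb{R}^{n_u}$ obey
\begin{equation}
x_{k+1}=A_k(r_k)x_k+B_k(r_k)u_k+c_k(r_k)+G_k(r_k)w_k
\end{equation}
for $k\in\mathbb{Z}_{0:T-1}$. The mode $r_k$ is a Markov chain on $\mathcal{S}=\{1,\ldots,N\}$ with transition probabilities $p_{ij}$, and $w_k$ is zero-mean white noise with identity covariance. The chain, the noise, and $x_0$ are independent. The running cost is $\mathbb{E}[x_k^\top Q_kx_k+u_k^\top R_ku_k]$ with $Q_k\succeq0$.

Let $\mu_k$ and $\Sigma_k$ be the mean and covariance of $x_k$, and set
\begin{align*}
\rho_k(i)&=\mathbb{P}(r_k=i),\qquad \overline{x}_k(i)=\mathbb{E}[x_k\mid r_k=i],\\
S_k(i)&=\mathbb{E}\bigl[(x_k-\overline{x}_k(i))(x_k-\overline{x}_k(i))^\top\mathds{1}_{r_k=i}\bigr].
\end{align*}
With $e_k(i)=\overline{x}_k(i)-\mu_k$, these are related by
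\begin{equation}\label{total}
\Sigma_k=\sum_{i\in\mathcal{S}}\bigl(S_k(i)+\rho_k(i)e_k(i)e_k^\top(i)\bigr).
\end{equation}
The control applied in mode $i$ is
\begin{equation}\label{policy}
u_k(i)=\overline{u}_k(i)+K_k(i)(x_k-\overline{x}_k(i)).
\end{equation}
The mean trajectory $\tau=\{\mu_k,\overline{x}_k(i),\overline{u}_k(i)\}$ is given, and the covariance subproblem is to choose the gains $K_k(i)$. We keep the following hypotheses, all of which are made in \cite[Problem 1, Assumptions 1 and 2]{source}.

\begin{assumption}\label{asm_data}
For all $k$ and $i$, the matrix $A_k(i)$ is invertible, $R_k\succ0$, and $\rho_k(i)>0$.
\end{assumption}

\begin{assumption}\label{asm_cov}
For all $k$ and $i$, $S_k(i)\succ0$.
\end{assumption}

Assumption~\ref{asm_cov} is needed only at the optimal solution under consideration, where it gives meaning to $S_k^{-1}(i)$.

\section{Unconstrained MJLS Covariance Steering}
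\subsection{Convex Relaxation}
Put $L_k(i)=K_k(i)S_k(i)$ and
\begin{equation}\label{tight}
Y_k(i)=L_k(i)S_k^{-1}(i)L_k^\top(i),
\end{equation}
and collect the variables and the system matrices as
\begin{equation*}
Z_k(i)=\begin{bmatrix}S_k(i)&L_k^\top(i)\\ L_k(i)&Y_k(i)\end{bmatrix},\quad
F_k(i)=\begin{bmatrix}A_k(i)&B_k(i)\end{bmatrix}.
\end{equation*}
The covariance propagation of \cite{source} then reads
\begin{equation}\label{prop}
S_{k+1}(j)=\sum_{i\in\mathcal{S}}p_{ij}F_k(i)Z_k(i)F_k^\top(i)+W_k(j).
\end{equation}
Here, with $m_k(i)=A_k(i)\overline{x}_k(i)+B_k(i)\overline{u}_k(i)+c_k(i)$,
\begin{align*}
W_k(j)={}&\sum_{i\in\mathcal{S}}p_{ij}\rho_k(i)\bigl(m_k(i)m_k^\top(i)+G_k(i)G_k^\top(i)\bigr)\\
&-\rho_{k+1}(j)\overline{x}_{k+1}(j)\overline{x}_{k+1}^\top(j)
\end{align*}
is a constant determined by $\tau$, whose value plays no role below. The relaxation replaces \eqref{tight} by $Z_k(i)\succeq0$, which gives \cite[Problem 5]{source}.

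\begin{problem}\label{prob_uc}
For fixed $\tau$, minimize
\begin{equation}
J=\sum_{k=0}^{T-1}\sum_{i\in\mathcal{S}}\bigl[\Tr(Q_kS_k(i))+\Tr(R_kY_k(i))\bigr]
\end{equation}
over $S_k(i),L_k(i),Y_k(i)$, subject to \eqref{prop} and
\begin{equation}
Z_k(i)\succeq0,\quad S_0(i)=\rho_0(i)\Sigma_0,\quad \Sigma_T\preceq\Sigma_f
\end{equation}
for $k\in\mathbb{Z}_{0:T-1}$ and $i,j\in\mathcal{S}$. The matrices $\Sigma_0$ and $\Sigma_f$ are given, and $\Sigma_T$ is defined by \eqref{total}.
\end{problem}

Every feasible choice of gains yields a feasible point of Problem~\ref{prob_uc} with the same cost. Conversely, a feasible point satisfying \eqref{tight} is realized by $K_k(i)=L_k(i)S_k^{-1}(i)$. Losslessness therefore amounts to the theorem below.

\subsection{Losslessness}

\begin{theorem}\label{thm_uc}
Under Assumptions~\ref{asm_data} and~\ref{asm_cov}, every optimal solution of Problem~\ref{prob_uc} satisfies \eqref{tight} for all $k\in\mathbb{Z}_{0:T-1}$ and $i\in\mathcal{S}$.
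\end{theorem}

\begin{proof}
Suppose that \eqref{tight} fails at some $(k,i)$, and drop these indices. Taking the Schur complement of $S\succ0$ gives
\begin{equation*}
\rank Z=n_x+\rank(Y-LS^{-1}L^\top)>n_x.
\end{equation*}
Hence the $n_x$ homogeneous linear equations
\begin{equation}\label{flip}
Ax+Bu=-Ax
\end{equation}
have a nonzero solution $z=(x,u)$ in the range of $Z$. Since $A$ is invertible, $u\neq0$. Write $z=Z^{1/2}v$ and rescale so that $\|v\|=1$. Then $vv^\top\preceq I$, so $zz^\top\preceq Z$. With $z_0=(x,0)$, it follows that
\begin{equation}\label{exchange}
Z'=Z-zz^\top+z_0z_0^\top\succeq0.
\end{equation}
Equation \eqref{flip} says that $Fz=-Fz_0$. Thus $Z'$ and its diagonal blocks satisfy
\begin{equation}\label{invariants}
FZ'F^\top=FZF^\top,\quad S'=S,\quad Y'=Y-uu^\top.
\end{equation}
Replacing $Z$ by $Z'$, with all other variables fixed, therefore preserves every constraint and lowers the cost by $u^\top Ru>0$. This contradicts optimality.
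\end{proof}

\begin{remark}
The proof uses $S_k(i)\succ0$ only for the block at hand. It therefore suffices to impose Assumption~\ref{asm_cov} on the covariances generated by \eqref{policy}. Indeed, consider the first $k$ at which some $S_k(i)$ of an optimal solution fails to be positive definite. All earlier blocks satisfy \eqref{tight}, so that $S_k(i)$ is generated by \eqref{policy}, a contradiction.
\end{remark}

\section{Chance-Constrained MJLS Covariance Steering}
\subsection{Deterministic Formulation}
The chance constraints of \cite{source} concern the half-spaces $a_j^\top x_k+b_j\leq0$ and $f_j^\top u_k(i)+g_j\leq0$, and the balls $\|x_k-\mu_k\|\leq d_{\max}$ and $\|u_k(i)\|\leq u_{\max}(i)$. Their risk levels are $\delta_{x,j},\delta_{u,j}(i),\epsilon_x,\epsilon_u(i)\in(0,1)$, respectively. In \cite[Problem 7]{source}, they are replaced by Chebyshev-type bounds with penalized slack variables, as follows.

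\begin{problem}\label{prob_cc}
For fixed $\tau$ and weights $\alpha_m>0$, minimize $J+\sum_{m=1}^4\alpha_m\|\zeta_m\|_1$ over the variables of Problem~\ref{prob_uc} and slacks $\zeta_{m,k}\geq0$, subject to the constraints of Problem~\ref{prob_uc} and, for all $k\in\mathbb{Z}_{0:T-1}$, $i\in\mathcal{S}$, and $j$,
\begin{subequations}\label{cc}
\begin{align}
\tfrac{1-\delta_{x,j}}{\delta_{x,j}}\,a_j^\top\Sigma_ka_j-(a_j^\top\mu_k+b_j)^2&\leq\zeta_{1,k},\label{c1}\\
\tfrac{1-\delta_{u,j}(i)}{\delta_{u,j}(i)}\,f_j^\top\tfrac{Y_k(i)}{\rho_k(i)}f_j-(f_j^\top\overline{u}_k(i)+g_j)^2&\leq\zeta_{2,k},\label{c2}\\
\tfrac{n_x}{\epsilon_x}\lambda_{\max}(\Sigma_k)-d_{\max}^2&\leq\zeta_{3,k},\label{c3}\\
\tfrac{n_u}{\epsilon_u(i)}\lambda_{\max}\bigl(\tfrac{Y_k(i)}{\rho_k(i)}\bigr)-h_k^2(i)&\leq\zeta_{4,k},\label{c4}
\end{align}
\end{subequations}
where $h_k(i)=u_{\max}(i)-\|\overline{u}_k(i)\|$ and $\Sigma_k$ is given by \eqref{total}.
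\end{problem}

We have matched the constants in \eqref{c2} and \eqref{c3} to the underlying chance constraints and indexed the slacks by time. The display in \cite{source} differs slightly in these respects. The proof below does not depend on these choices and covers both versions.

\subsection{Losslessness}

\begin{theorem}\label{thm_cc}
Under Assumptions~\ref{asm_data} and~\ref{asm_cov}, every optimal solution of Problem~\ref{prob_cc} satisfies \eqref{tight} for all $k\in\mathbb{Z}_{0:T-1}$ and $i\in\mathcal{S}$. The same holds if the slacks are fixed at zero.
\end{theorem}

\begin{proof}
If \eqref{tight} fails, make the exchange \eqref{exchange} and keep the slacks fixed. The constraints of Problem~\ref{prob_uc} hold as before. By \eqref{invariants}, the left sides of \eqref{c1} and \eqref{c3} are unchanged, and those of \eqref{c2} and \eqref{c4} do not increase because $Y'\preceq Y$. The cost again falls by $u^\top Ru>0$, a contradiction.
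\end{proof}

\begin{remark}\label{rem_general}
Since the exchange preserves every $S_k(i)$, both proofs hold verbatim for any real-valued cost and any constraints on the state covariances, convex or not. This includes lower bounds and the terminal equality $\Sigma_T=\Sigma_f$, which an argument that shrinks the covariances need not preserve. The control constraints need only remain satisfied when $Y_k(i)$ decreases, which is the monotonicity condition of \cite[Definition 1]{kumagai}. The conclusion also holds at local minimizers, because $z$ may be scaled down arbitrarily.
\end{remark}

\section{Numerical Examples}
We give three examples that can be checked by hand. In each, $T=N=n_x=n_u=1$, $B=R=1$, $Q=0$, and the means and the bias vanish.

The first example illustrates the exchange. For $A=1$, the vector $z=(1,-2)$ solves \eqref{flip}, and \eqref{exchange} takes
\begin{equation*}
Z=\begin{bmatrix}2&0\\0&8\end{bmatrix}\quad\text{to}\quad
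Z'=\begin{bmatrix}2&2\\2&4\end{bmatrix}.
\end{equation*}
Both matrices have $S_0=2$ and give $S_1=10+W$, while the cost falls from $8$ to $4$. The matrix $Z'$ is not yet tight, and the proof does not need it to be.

The second example shows that removing Slater's condition adds cases in which no multipliers exist. Take $A=S_0=W=\Sigma_f=1$. Problem~\ref{prob_uc} minimizes $Y$ subject to $1+2L+Y\leq0$ and $L^2-Y\leq0$. Its only feasible point is $(L,Y)=(-1,1)$, which is tight, as Theorem~\ref{thm_uc} asserts. Multipliers $\lambda$ and $M$ for the two constraints would have to satisfy both $2\lambda-2M=0$ and $1+\lambda-M=0$, which is impossible.

The third example shows that, in the generality of Remark~\ref{rem_general}, neither $A$ nor $S$ may be singular. Take $W=0$ and impose $S_1=1$. If $A=0$ and $S_0=1$, then $(L,Y)=(0,1)$ is optimal and violates \eqref{tight}. If $A=1$ and $S_0=0$, then $(L,Y)=(0,1)$ is the only feasible point, and no gain realizes it.

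\section{Conclusion}
In this paper, we proved that the relaxed MJLS covariance subproblems of \cite{source} are lossless, without assuming strict feasibility. A block of rank greater than $n_x$ always contains a component in which control effort is spent on a change of sign, which has no effect on second moments. Removing that effort changes a single block and settles both the unconstrained and the chance-constrained case.

\end{document}
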